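# From Exact Implication to Database Repairs: A Constant-Factor Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to quantify the violation of an integrity constraint is to count the tuples that must be inserted or deleted to enforce it. Kenig and Suciu showed that implications between functional and multivalued dependencies (FDs and MVDs) survive approximation when errors are measured by entropy, with a factor that grows with the number of attributes. They left the connection with repairs open. We prove that, for repairs, an absolute constant suffices. If a set of typed full dependencies implies an FD, an MVD or an embedded MVD, then, on every finite relation, repairing the consequent costs at most 5000 times the total cost of repairing the antecedents one at a time. The antecedents may include arbitrary join dependencies. One repair enforces all such consequents with a given left-hand side, and a tuple changed by $k$ of the separate repairs is charged only $\sqrt{k}$; this exponent is optimal. For FD and MVD antecedents, we deduce that their entropic error also bounds the relative repair cost of the consequent, up to an absolute constant. Finally, we show that no finite factor exists if only deletions are allowed, or if the antecedents may be embedded. For saturated conditional independences in total variation distance, the factor must grow polynomially with the number of variables.

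*Keywords:* integrity constraints, approximate implication, database repairs.

## 1. Introduction

| Error of antecedents | Error of consequent | Antecedents | Relaxation factor |
|---|---|---|---|
| entropy | entropy | FDs+MVDs | at most $n^2/4$ [KS22], then $n/2$ [Ken23] |
| repairs | repairs | typed full dependencies | at most $5000$ (Thm. 4.1), at least $7/6$ (Ex. 3.2) |
| entropy | repairs per tuple | FDs+MVDs | at most $15000$ (Cor. 4.3) |
| total variation | total variation | saturated CIs | $\Omega(n^{1/6}/\log n)$ for infinitely many $n$ (Thm. 5.1) |
| deletions | deletions | two MVDs | $\infty$ (Prop. 6.1) |
| repairs | repairs | an MVD and an embedded MVD | $\infty$ (Prop. 6.2) |

**Table 1.** Relaxation factors over $n$ attributes. The consequent is an FD, an MVD or an embedded MVD, or the corresponding conditional independence (CI).

Dependencies mined from data rarely hold without exceptions. A relation is usually said to satisfy a constraint approximately if a few changes would make it satisfy the constraint exactly. The $g_3$ error of an FD is defined in this way [KM95]. Repairs by insertions and deletions also underlie consistent query answering [ABC99], and they are used to enforce MVDs on training data [SRHS19].

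Dependency theory, in contrast, reasons about constraints with no exceptions. Kenig and Suciu [KS22] introduced the *relaxation problem*, which asks whether an exact implication yields a linear inequality between errors. They measured errors by conditional entropy and conditional mutual information, and obtained the factor $n^2/4$ for FD and MVD antecedents. Kenig [Ken23] lowered it to $n/2$. The first question in the closing section of [KS22] is how these measures relate to the number of repairs.

**Relaxation for Repairs.** Suppose that each antecedent can be enforced on a relation $R$ by a small repair. Can the consequent be enforced by a small repair too?

For FDs alone the answer is easy: delete every tuple that some repair deletes. The logic of approximate FDs builds on this observation [Vää17, FHHH26]. For MVDs the argument fails, because the repair of one antecedent can create violations of another. The entropic results do not apply either, since changing an $\varepsilon$ fraction of the tuples can change a conditional entropy by about $\varepsilon\log|R|$. One may instead follow a derivation and bound the loss at each step, but a derivation can be long and can use the same antecedent many times. Our main result says that neither its length nor this reuse matters.

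**Results.** In Section 4 we prove that every implication from typed full dependencies to an FD, an MVD or an embedded MVD relaxes for repairs, with factor 5000. The factor is independent of the number of attributes, the number and size of the antecedents, and the data. We have not optimized it.

The theorem says more in three respects.

- An antecedent may be a whole set of dependencies, which is then charged for only one repair.
- A single repair enforces all the consequents with a given left-hand side.
- If $k$ of the separate repairs change the same tuple, that tuple contributes $\sqrt{k}$ rather than $k$. No smaller power of $k$ works.

In Section 5 we show that the theorem has no analogue for probability distributions under total variation distance. MVDs and saturated CIs have the same exact implications (see [KS22, Section 4]), but in this sense they propagate errors very differently. In Section 6 we show that the theorem needs insertions, and that it needs the antecedents to be full.

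**Consequences.** First, the 2-tuple property of Sagiv et al. [SDPF81] becomes quantitative. For the implications above, a check on 2-tuple relations certifies a constant-factor error bound on all relations (Corollary 4.2). Second, if FDs and MVDs have total entropic error $\varepsilon$, then any FD, MVD or embedded MVD that they imply can be enforced with $O(\varepsilon|R|)$ changes (Corollary 4.3). This gives an answer to the question in [KS22]. Going through the inequality of [Ken23] would lose a factor of order $n$. We do not improve the factor for an entropic consequent.

**Related Work.** The core of our proof is a theorem on approximating a set by a Cartesian product. The closest earlier result is due to Ellis, Friedgut, Kindler and Yehudayoff [EFKY16]. Their argument shows that if every coordinate of a uniform tuple of $R$ has mutual information at most $\varepsilon$ with the others, then $R$ is within $O(n^2\varepsilon|R|)$ of a product. The product test of Harrow and Montanaro [HM13] has a dimension-free analysis, but it uses uniformly random bipartitions and no conditioning. Here the bipartitions are dictated by the antecedents, and each holds only after other attributes are fixed. Kenig and Weinberger [KW23] compare entropy with the number of spurious tuples of an acyclic join, which is the cost of a repair by insertions alone.

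## 2. Notation and Preliminaries

We write $[q]=\{1,\dots,q\}$, use $XY$ for the union of two sets of attributes, and use $\oplus$ for symmetric difference. A *relation* is a finite set of tuples over a finite set $\Omega$ of attributes.

### 2.1 Dependencies

A relation $Q$ satisfies the *embedded MVD* (EMVD) $X\twoheadrightarrow Y\mid Z$ if, whenever $t_1,t_2\in Q$ agree on $X$, some $t_3\in Q$ agrees with $t_1$ on $XY$ and with $t_2$ on $XZ$. We call $X$ its *left-hand side*. An MVD is an EMVD with $XYZ=\Omega$, and the FD $X\to Y$ is the EMVD $X\twoheadrightarrow Y\mid Y$. Thus "EMVD" covers all three kinds of consequent.

A *full dependency* has a body and a head [BV84]. The body is a nonempty finite set of rows of variables, with one column for each attribute. All our dependencies are *typed* and have no constants, so each variable belongs to one column. The head is either a row of variables from the body, or an equality between two body variables of the same column. A relation $Q$ satisfies the dependency if every valuation that maps the body into $Q$ also maps the head row into $Q$, or makes the equality true.

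MVDs and join dependencies, cyclic or not, are full dependencies, and an FD is a finite set of them. The empty relation satisfies every full dependency and every EMVD. We write $\Sigma\Rightarrow\tau$ if every relation that satisfies $\Sigma$ satisfies $\tau$.

**2-Tuple Relations.** For $T\subseteq\Omega$, let $1_T$ be the tuple equal to 1 on $T$ and 0 elsewhere. For $T\ne\emptyset$, let $S_T=\{1_\emptyset,1_T\}$. Up to renaming values, these are all the 2-tuple relations. Their entropies are the step functions of [KS22].

### 2.2 Background on Entropy and Martingales

For a nonempty relation $R$ and $\sigma=(X\twoheadrightarrow Y\mid Z)$, let $h(\sigma)=I(Y;Z\mid X)$, in bits, for a uniformly random tuple of $R$. For an FD this is $H(Y\mid X)$. We put $h(\Sigma)=\sum_{\sigma\in\Sigma}h(\sigma)$.

We use Burkholder's weak-type inequality for differentially subordinate martingales.

**Theorem 2.1** ([Bur91]). *Let $(F_k)_{k=0}^L$ and $(Z_k)_{k=0}^L$ be martingales for the same filtration, with values in a Euclidean space of any dimension. Suppose that $Z_0=0$ and that $\|Z_k-Z_{k-1}\|\le\|F_k-F_{k-1}\|$ pointwise for all $k\geq 1$. Then, for every $a>0$,*
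$$a\cdot\Pr[\|Z_L\|\ge a]\le 2\,\mathbb E\|F_L\|.$$

## 3. Definition of the Relaxation Problem for Repairs

The *repair cost* of a set $\Sigma$ of dependencies on a relation $R$ is
$$\operatorname{rep}(R,\Sigma)=\min\{|R\oplus Q| : Q\models\Sigma\}.$$
It is at most $|R|$, and it is zero exactly when $R\models\Sigma$.

**Definition 3.1.** Let $\Sigma$ be finite. The implication $\Sigma\Rightarrow\tau$ has a *$\lambda$-relaxation for repairs* if, for every relation $R$,
$$\operatorname{rep}(R,\tau)\le\lambda\sum_{\sigma\in\Sigma}\operatorname{rep}(R,\sigma).$$

The antecedents on the right are repaired separately, and their repairs may conflict. The factor 1, which suffices for FDs, does not suffice for MVDs.

**Example 3.2.** Over the attributes $A,B,C$, let
$$\sigma_1=(\emptyset\twoheadrightarrow A\mid BC),\qquad \sigma_2=(\emptyset\twoheadrightarrow C\mid AB),\qquad \tau=(\emptyset\twoheadrightarrow B\mid AC).\tag{1}$$
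A relation that satisfies $\sigma_1$ and $\sigma_2$ is the product of its three columns, so it satisfies $\tau$. Let
$$R=([10]\times\{0\}\times[10])\ \cup\ ([7]\times\{1\}\times[7]).$$
Each antecedent can be enforced by 21 insertions. In a relation that satisfies $\tau$, all the $B$-values that occur have the same set of $AC$-values. Omitting the $B$-value 0 costs at least 100, omitting 1 costs at least 49, and keeping both costs at least 51. Hence $\lambda\ge49/42=7/6$.

## 4. Relaxation for Full Dependencies: A Constant Factor Suffices

The main result of the paper is the following.

**Theorem 4.1.** *Let $\Sigma_1,\dots,\Sigma_m$ be sets of full dependencies, let $\Sigma$ be their union, and let $X\subseteq\Omega$. Let $R,R_1,\dots,R_m$ be relations with $R_j\models\Sigma_j$, and define*
$$e(t)=|\{j: t\in R\oplus R_j\}|,\qquad \Delta=\sum_t\sqrt{e(t)}.\tag{2}$$
*Then there is a relation $Q$ such that:*

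1. *$|R\oplus Q|\le5000\,\Delta\le 5000\sum_j|R\oplus R_j|$.*
2. *$Q$ satisfies every EMVD with left-hand side $X$ that holds in all 2-tuple relations satisfying $\Sigma$. In particular, it satisfies every such EMVD implied by $\Sigma$.*

For example, $Q$ decomposes losslessly along the whole dependency basis of $X$. We record two consequences before giving the proof.

**Corollary 4.2.** *For a finite set $\Sigma$ of FDs and full dependencies, and an EMVD $\tau$, the following are equivalent:*

1. *Every 2-tuple relation that satisfies $\Sigma$ satisfies $\tau$.*
2. *$\Sigma\Rightarrow\tau$.*
3. *$\operatorname{rep}(R,\tau)\le5000\sum_{\sigma\in\Sigma}\operatorname{rep}(R,\sigma)$ for every relation $R$.*

*Proof.* Clearly (3) implies (2), and (2) implies (1). To derive (3) from (1), apply Theorem 4.1 to one optimal repair for each $\sigma\in\Sigma$. ∎

**Corollary 4.3.** *Let $\Sigma$ be a set of FDs and MVDs, let $X\subseteq\Omega$, and let $R$ be nonempty. There is a relation $Q$ with $|R\oplus Q|\le15000\,h(\Sigma)\,|R|$ that satisfies every EMVD with left-hand side $X$ implied by $\Sigma$.*

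We prove this corollary in Section 4.3.

Theorem 4.1 rests on a combinatorial statement that does not mention dependencies. Let $(V_i)_{i\in I}$ be finite sets, with $I$ finite and nonempty, and write $V_N=\prod_{i\in N}V_i$ for $N\subseteq I$. A *box* is a set $B=\prod_{i\in I}B_i$ with $B_i\subseteq V_i$. It may be empty, and we write $B_N=\prod_{i\in N}B_i$.

Fix a rooted binary tree whose leaves are the elements of $I$. We identify a node with the set of leaves below it, and denote the two children of an internal node $N$ by $N'$ and $N''$. A set $Q\subseteq V_I$ *splits at $N$* if, for every $z\in V_{I\setminus N}$, the slice
$$Q(z)=\{x\in V_N:(x,z)\in Q\}$$
is the product of a subset of $V_{N'}$ and a subset of $V_{N''}$.

**Theorem 4.4.** *Let $R,R_1,\dots,R_m\subseteq V_I$, and define $\Delta$ by (2). Suppose that, at each internal node, at least one $R_j$ splits. Then some box $B$ satisfies $|R\oplus B|\le5000\,\Delta$. If $5000\,\Delta\le|R|$, then some box satisfies $|R\oplus B|\le23\,\Delta$.*

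The same $R_j$ may serve at any number of nodes. We prove Theorem 4.4 first, and then deduce Theorem 4.1.

### 4.1 Proof of Theorem 4.4

The main step shows that a moderately good approximation by a box is in fact a very good one.

**Lemma 4.5.** *Under the hypothesis of Theorem 4.4, let $B$ be a box that minimizes $|R\oplus B|$, and suppose that $B\neq\emptyset$. Put*
$$\eta=\frac{|R\oplus B|}{|B|},\qquad \delta=\frac{\Delta}{|B|},\qquad \gamma=\eta+\delta .$$
*If $\gamma\le1/100$ and $\delta\le1/1000$, then $\eta\le23\,\delta$.*

The lemma lets us process the tree one node at a time, resetting the error after each step. This pattern of induction and self-improvement is familiar from the analysis of code tests; see for example [JNVWY21].

*Proof of Theorem 4.4 from Lemma 4.5.* If $R$ is empty or $5000\Delta>|R|$, take the empty box. Otherwise we prove the bound $23\Delta$ by induction on $|I|$. When $|I|=1$, the set $R$ is itself a box.

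Let $N$ be a node whose two children are leaves, and regard $N$ as a single coordinate. By induction, there is a set $B^0=U\times B'$ with $|R\oplus B^0|\le23\Delta$, where $U\subseteq V_N$ and $B'$ is a box on $I\setminus N$. It is nonempty because $23\Delta<|R|$.

Choose $R_j$ that splits at $N$. Since $|R\oplus R_j|\le\Delta$,
$$\sum_{z\in B'}|R_j(z)\oplus U|\le|R_j\oplus B^0|\le24\Delta .$$
For the $z$ with the smallest term, $R_j(z)\times B'$ is a box in the original coordinates, and its distance from $B^0$ is at most $24\Delta$.

A closest box $B$ therefore has $|R\oplus B|\le47\Delta$. It is nonempty, and $|B|\ge|R|-47\Delta\ge4953\Delta$. So $\gamma\le48/4953<1/100$ and $\delta<1/1000$. Lemma 4.5 gives $|R\oplus B|\le23\Delta$. ∎

It remains to prove Lemma 4.5. We keep its notation and assumptions for the rest of this subsection.

**Notation.** For $U\subseteq V_N$ put $\mu(U)=|U|/|B_N|$. Let
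$$s=\sqrt e,\qquad D=\{t:e(t)>0\},\qquad K=(B\cap R)\setminus D .$$
Then $s\ge1$ on $D$, and for every $j$,
$$K\subseteq R\setminus D\subseteq R_j\subseteq R\cup D,\qquad \mu(B\setminus K)\le\gamma .\tag{3}$$
Write $\delta=\delta_{\rm in}+\delta_{\rm out}$, where the two terms are the contributions to $\Delta/|B|$ of the tuples inside and outside $B$.

For a node $M$ and $x\in V_M$, the *cylinder* of $x$ is $\{x\}\times B_{I\setminus M}$. Adding a value to $B_i$, or removing one, cannot bring $B$ closer to $R$. Hence, for every leaf $i$ and every $x\in V_i$:

$(*)$ The set $R$ contains at least half of the cylinder of $x$ if $x\in B_i$, and at most half of it if $x\notin B_i$.

Let $I=N_0\supset N_1\supset\dots\supset N_L=M$ be the path from the root to $M$. The sets $J_k=N_{k-1}\setminus N_k$ partition $I\setminus M$. A *context set* for $M$ is a product $C=C_1\times\dots\times C_L$ of nonempty sets $C_k\subseteq B_{J_k}$. For instance, $B_{I\setminus M}$ is a context set. A context $t\in C$ is *live* if it extends to a tuple of $K$.

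Given $x\in V_M$ and a uniformly random $t\in C$, define
$$p=\Pr[(x,t)\in R],\quad d=\Pr[(x,t)\in D],\quad \bar s=\mathbb E\,s(x,t),\quad \kappa=\Pr[t\text{ is not live}].\tag{4}$$
Note that $d\le\bar s$.

The next lemma says that whether $(x,t)$ lies in $R$ can depend substantially on $t$ only if the repairs change many of these tuples. The bound does not involve the length of the path.

**Lemma 4.6.** *For every node $M$, every $x\in V_M$ and every context set for $M$,*
$$p\,(1-p-\kappa)\le2\bar s .$$

*Proof.* We may assume $p>0$. The components $t_1,\dots,t_L$ of $t$ are independent. For a function $g$ of $t$, write
$$\partial_kg=\mathbb E[g\mid t_{\le k}]-\mathbb E[g\mid t_{<k}].$$
Let $f(t)$ and $f_j(t)$ be the indicators of $(x,t)\in R$ and $(x,t)\in R_j$.

For each $k$, choose $j_k$ such that $R_{j_k}$ splits at $N_{k-1}$. The slice $R_{j_k}(t_{<k})$ is the product of its projections on $J_k$ and $N_k$. Therefore
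$$f_{j_k}(t)=\beta_k(t_{\le k})\cdot\alpha_k(t_{<k},t_{>k}),$$
where $\beta_k$ indicates that $t_{\le k}$ extends to a tuple of $R_{j_k}$, and $\alpha_k$ indicates that $(t_{<k},x,t_{>k})$ does. By independence,
$$\partial_kf_{j_k}=\bigl(\beta_k-\mathbb E[\beta_k\mid t_{<k}]\bigr)\cdot\mathbb E[\alpha_k\mid t_{<k}].$$
If $t$ is live, then $\beta_k=1$ by (3). Thus
$$\partial_kf_{j_k}(t)\ge0\quad\text{for every live }t\text{ and every }k.\tag{5}$$

Let $F=(f-f_1,\dots,f-f_m)$, a random vector with Euclidean norm $\|F\|=s(x,t)$. Define the martingales
$$F_k=\mathbb E[F\mid t_{\le k}],\qquad Z_k=\sum_{l=1}^k\partial_l(f-f_{j_l}).$$
Each increment of $Z$ is one coordinate of the corresponding increment of $(F_k)$. Viewing $\mathbb R$ as a subspace of $\mathbb R^m$, we may therefore apply Theorem 2.1, which gives $p\Pr[|Z_L|\ge p]\le2\bar s$.

On the other hand, $Z_L=f-p-\sum_k\partial_kf_{j_k}$. By (5), we have $Z_L\le-p$ whenever $t$ is live and $f(t)=0$. This event has probability at least $1-p-\kappa$. ∎

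We now bound the two parts of $R\oplus B$.

**Lemma 4.7.** $\mu(R\setminus B)\le9\,\delta_{\rm out}+4\gamma^2$.

*Proof.* For a tuple $u\notin B$, let $\operatorname{out}(u)=\{i:u_i\notin B_i\}$. Let $M$ be the smallest node containing $\operatorname{out}(u)$, and let $x$ be the restriction of $u$ to $M$. Every tuple in the cylinder of $x$ gives the same pair $(M,x)$. Hence these cylinders partition $V_I\setminus B$.

For each cylinder, use the quantities (4) with $C=B_{I\setminus M}$. If $t$ is not live, then $B_M\times\{t\}$ is disjoint from $K$, so $\kappa\le\gamma\le 1/100$.

If $p\le3/4$, then Lemma 4.6 gives $0.24\,p\le2\bar s$, so $p\le9\bar s$. If $d\ge1/4$, then $p\le1\le4\bar s$. The cylinders of these two kinds together contribute at most $9\delta_{\rm out}$ to $\mu(R\setminus B)$.

Consider a remaining cylinder, so that $p>3/4$ and $d<1/4$. By $(*)$, the node $M$ is not a leaf. Write $x=(x',x'')$ according to its children. By the minimality of $M$, we have $x'\notin B_{M'}$ and $x''\notin B_{M''}$.

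Choose $(y',y'',t)$ uniformly in $B$. With probability at least $1/2-\gamma\ge2/5$, we have both $(x',x'',t)\in R\setminus D$ and $(y',y'',t)\in K$. In that case both tuples lie in an $R_j$ that splits at $M$, and so
$$(x',y'',t)\in R\cup D\quad\text{and}\quad(y',x'',t)\in R\cup D.\tag{6}$$

Put $W=(R\cup D)\setminus B$, so that $\mu(W)\le\gamma$. For a node $N$, put $W_N=\{u\in W:\operatorname{out}(u)\subseteq N\}$. By (6), the set $W_{M'}$ contains at least $2/5$ of the cylinder of $x'$. For fixed $M$, the set of all possible $x'$ therefore has measure at most $\frac52\mu(W_{M'})$. The same holds for $x''$ and $M''$. So the remaining cylinders have total measure at most
$$\frac{25}{4}\sum_{M\text{ internal}}\mu(W_{M'})\,\mu(W_{M''}).$$

If $(u,v)\in W_{M'}\times W_{M''}$, then $M$ is the smallest node containing $\operatorname{out}(u)\cup\operatorname{out}(v)$. Hence the sets $W_{M'}\times W_{M''}$ and $W_{M''}\times W_{M'}$, over all internal $M$, are pairwise disjoint subsets of $W\times W$. The last display is thus at most $\frac{25}{8}\gamma^2\le4\gamma^2$. ∎

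**Lemma 4.8.** $\mu(B\setminus R)\le22\,\delta_{\rm in}$.

*Proof.* Call a partial tuple $x\in B_M$, at a node $M$, *heavy* if at least $1/4$ of its cylinder lies outside $K$. Call it *critical* if it is heavy and none of its restrictions to proper descendants of $M$ is heavy. Its *weight* is $1/|B_M|$, the measure of its cylinder. By (3), a heavy partial tuple has weight at most $4\gamma\le1/25$.

A tuple of $B\setminus R$ is heavy at the root, so it extends a critical partial tuple. It therefore suffices to show that the critical partial tuples have total weight at most $22\delta_{\rm in}$.

*Step 1: if $x$ is critical, then $R\cup D$ contains at least half of its cylinder.* At a leaf this follows from $(*)$. Otherwise write $x=(x',x'')$ and choose $(y',y'',t)$ uniformly in $B$. Neither $x'$ nor $x''$ is heavy. So, with probability greater than $1/2$, both $(x',y'',t)$ and $(y',x'',t)$ lie in $K$. In that case $(x',x'',t)$ lies in an $R_j$ that splits at $M$, and hence in $R\cup D$.

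*Step 2: if a family $\mathcal F$ of critical partial tuples has total weight $\rho\le1/16$, then $\rho\le22\delta_{\rm in}$.* We first shrink the cylinders to make them disjoint. Fix $x\in\mathcal F$, at the node $M$. Let $C_k$ consist of the elements of $B_{J_k}$ that extend no member of $\mathcal F$, and put $C(x)=C_1\times\dots\times C_L$. By the union bound, $\mu(C(x))\ge15/16$.

A tuple of $\{x\}\times C(x)$ extends no member of $\mathcal F$ other than $x$. For members at nodes comparable with $M$, this follows from the definition of "critical". Every other node is contained in some $J_k$, and there it follows from the definition of $C_k$. So the sets $\{x\}\times C(x)$, for $x\in\mathcal F$, are pairwise disjoint subsets of $B$.

Now use the quantities (4) with $C=C(x)$. Conditioning a uniform context on $C(x)$ changes the probability of any event by at most $1/16$. Step 1, the heaviness of $x$, and (3) give, respectively,
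$$p+d\ge\tfrac7{16},\qquad 1-p+d\ge\tfrac3{16},\qquad \kappa\le\tfrac{16}{15}\gamma\le\tfrac1{80}.$$
Suppose that $\bar s<1/20$. Then $d<1/20$, so $31/80\le p\le69/80$. The concave function $p(79/80-p)$ exceeds $1/10$ at both ends of this interval. Hence $p(1-p-\kappa)>1/10>2\bar s$, contradicting Lemma 4.6.

Thus $\bar s\ge1/20$ for every $x\in\mathcal F$. Summing over the disjoint sets $\{x\}\times C(x)$ gives
$$\delta_{\rm in}\ge\tfrac1{20}\cdot\tfrac{15}{16}\,\rho\ge\tfrac{1}{22}\,\rho .$$

*Step 3: the critical partial tuples have total weight at most $1/16$.* Otherwise, take a maximal family of weight $\rho\le1/16$. Then $\rho>1/16-1/25=0.0225>22\delta$, contradicting Step 2.

So Step 2 applies to the family of all critical partial tuples, which proves the lemma. ∎

Adding Lemmas 4.7 and 4.8, and using $\gamma\le1/100$, we obtain
$$\eta\le22\delta+4\gamma^2\le22\delta+\frac{\eta+\delta}{25}.$$
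Hence $24\eta\le551\delta$, and $\eta\le23\delta$. This proves Lemma 4.5, and with it Theorem 4.4.

### 4.2 Proof of Theorem 4.1

We extract a tree from $\Sigma$ by a variant of the classical construction of the dependency basis [Bee80, SDPF81].

**Lemma 4.9.** *Suppose that $S_T$ violates the full dependency $\sigma$.*

1. *If $T=\{A\}$, then $\sigma$ implies $(\Omega\setminus T)\to A$.*
2. *If $|T|\ge2$, then $\sigma$ implies $(\Omega\setminus T)\twoheadrightarrow T'\mid T''$ for some partition of $T$ into nonempty sets $T',T''$.*

*Proof.* Fix a valuation $\nu$ into $S_T$ that witnesses the violation. Let $Q\models\sigma$, and let $t_0,t_1\in Q$ agree outside $T$. In each column $A$, replace the value $i\in\{0,1\}$ by $t_i[A]$. This sends $1_\emptyset$ to $t_0$ and $1_T$ to $t_1$, so it turns $\nu$ into a valuation of the body into $Q$.

Suppose that the head is a row. Its variables occur in the body, so $\nu$ maps it to $1_{T'}$ for some $T'\subseteq T$. Since $\nu$ is a violation, $\emptyset\ne T'\ne T$, and in particular $|T|\ge2$. Then $Q$ contains the tuple equal to $t_1$ on $T'$ and to $t_0$ elsewhere. This is the MVD in (2).

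Suppose that the head is an equality. Then $\nu$ gives its two variables the values 0 and 1, in some column $A\in T$. Hence $t_0[A]=t_1[A]$, so $\sigma$ implies $(\Omega\setminus T)\to A$. This proves (1), and it gives (2) with $T'=\{A\}$. ∎

If $X=\Omega$, take $Q=R$. Otherwise we build a tree with root $\Omega\setminus X$. As long as some leaf $T$ has $|T|\ge2$ and $S_T\not\models\Sigma$, give it the children $T',T''$ from Lemma 4.9. At each internal node $T$, some $R_j$ then satisfies $(\Omega\setminus T)\twoheadrightarrow T'\mid T''$.

When the process stops, each leaf $T$ is of one of two kinds:

- It is *free* if $S_T\models\Sigma$.
- Otherwise it is *rigid*. Then $T=\{A\}$, and some $R_j$ satisfies $(\Omega\setminus\{A\})\to A$.

Fix an $X$-value $a$ that occurs in one of $R,R_1,\dots,R_m$. Let $R^a$ and $R_j^a$ be the fibers over $a$, viewed as relations on $\Omega\setminus X$. Let $\Delta^a$ be the part of the sum (2) that comes from tuples with this $X$-value.

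Regard each free leaf as one coordinate. For each rigid leaf $\{A\}$, add a coordinate $A^*$ that repeats the value of $A$ in every tuple, and make $A$ and $A^*$ the two children of that leaf. All domains can be taken finite.

At each original internal node, some $R_j^a$ splits, by the corresponding MVD. At the node $\{A,A^*\}$, some $R_j^a$ has slices with at most one element, so it splits there. Theorem 4.4 gives a box $B^a$ with $|R^a\oplus B^a|\le5000\Delta^a$.

Suppose that $B^a$ is nonempty and that, for some rigid $A$, the set $B^a_A\times B^a_{A^*}$ is not a single pair of equal values. Then at most half of the tuples of $B^a$ have $A=A^*$, so
$$|R^a\oplus B^a|=|R^a|+|B^a|-2|R^a\cap B^a|\ge|R^a|.$$
In this case we replace $B^a$ by the empty box, at no extra cost.

We can now drop the coordinates $A^*$ without changing any distance. Let $Q$ be the relation whose fiber over each $a$ is $B^a$. Summing over $a$ gives $|R\oplus Q|\le5000\Delta$. Each fiber of $Q$ is a product over the leaves, and is constant on the rigid leaves.

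Finally, let $\tau=(X\twoheadrightarrow Y\mid Z)$ hold in all 2-tuple relations that satisfy $\Sigma$. No free leaf $T$ meets both $Y$ and $Z$, since then $S_T$ would satisfy $\Sigma$ and violate $\tau$. Let $t_1,t_2\in Q$ agree on $X$; they also agree on the rigid leaves. Define $t_3$ to equal $t_2$ on the free leaves that meet $Z$, and $t_1$ elsewhere. Then $t_3\in Q$, and it agrees with $t_1$ on $XY$ and with $t_2$ on $XZ$. So $Q\models\tau$. ∎

### 4.3 Proof of Corollary 4.3

We need to compare the two error measures for a single dependency. For MVDs, a bound of this form also follows from the arguments of [EFKY16]. Our proof uses column sampling, as in [DRVW06].

**Lemma 4.10.** *Let $R$ be nonempty. If $\sigma$ is an FD, or an MVD $X\twoheadrightarrow Y\mid Z$ with $X,Y,Z$ disjoint, then $\operatorname{rep}(R,\sigma)\le3\,h(\sigma)\,|R|$.*

*Proof.* The fibers over the left-hand side can be repaired separately, and $h(\sigma)|R|$ is the sum of the corresponding quantities for the fibers. So we consider one fiber, with $N$ tuples. We use natural logarithms and prove the bound with factor 4. This suffices, since $4\ln2<3$.

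For an FD $X\to Y$, keep only the tuples with a most frequent $Y$-value. Its relative frequency is at least $\exp(-H(Y))\ge1-H(Y)$.

For an MVD, view the fiber as a 0/1 matrix $G$ with rows indexed by $Y$-values and columns by $Z$-values. Denote its row sums by $r_y$, its column sums by $c_z$, and its columns by $G_z$. For a uniform tuple $(y,z)$ of the fiber, the mutual information is $\iota=\mathbb E\ln\bigl(N/(r_yc_z)\bigr)$.

The vectors $u=(\sqrt{r_y/N})_y$ and $v=(\sqrt{c_z/N})_z$ have unit length. By Jensen's inequality,
$$u^{\top}Gv=\mathbb E\sqrt{r_yc_z}\ge\sqrt N\exp(-\iota/2).$$
This is a lower bound on the largest singular value of $G$. The sum of the fourth powers of the singular values therefore satisfies
$$\sum_{z,z'}\langle G_z,G_{z'}\rangle^2\ge N^2\exp(-2\iota).\tag{7}$$

Choose a column $z$ with probability $c_z/N$. Replace each column $G_{z'}$ by $G_z$ or by zero, whichever is closer. The result is a product set. Writing $k=\langle G_z,G_{z'}\rangle$, the cost for column $z'$ is
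$$c_{z'}-k+\min(k,c_z-k)\le2\Bigl(c_{z'}-k+\frac{k(c_z-k)}{c_z}\Bigr)=2\Bigl(c_{z'}-\frac{k^2}{c_z}\Bigr).$$
By (7), the expected total cost is at most $2N(1-\exp(-2\iota))\le4\iota N$. ∎

An arbitrary MVD $U\twoheadrightarrow Y\mid Z$ is equivalent to the FD $U\to W$, where $W=Y\cap Z$, together with the MVD $UW\twoheadrightarrow(Y\setminus UW)\mid(Z\setminus UW)$. By the chain rule, this replacement preserves $h(\Sigma)$. Corollary 4.3 follows by applying Theorem 4.1 to the repairs from Lemma 4.10. ∎

### 4.4 The square root is optimal

The cost $\sum_t\sqrt{e(t)}$ resembles the boundary measure in Talagrand's isoperimetric inequality [Tal93]. As there, the majority function shows that the exponent is right.

**Proposition 4.11.** *Theorem 4.1 fails, with any constant in place of 5000, if $\sqrt{e(t)}$ is replaced by $e(t)^\alpha$ for a fixed $0<\alpha<1/2$.*

*Proof.* Let $n$ be odd, and let $R\subseteq\{0,1\}^n$ consist of the tuples with a majority of ones. Let $\Sigma_j$ consist of the MVD $\emptyset\twoheadrightarrow A_j\mid(\Omega\setminus\{A_j\})$, and let $R_j$ be the closure of $R$ under flipping coordinate $j$. Only tuples with exactly $(n-1)/2$ ones are added. Hence
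$$\sum_te(t)^\alpha=O(2^nn^{\alpha-1/2})=o(2^n).$$

For $X=\emptyset$, the relation $Q$ must satisfy all these MVDs, so it is a box. We may intersect it with $\{0,1\}^n$. If it is then empty or fixes at least two coordinates, it misses at least $2^{n-2}$ tuples of $R$. Otherwise it contains at least $(1/4-o(1))2^n$ tuples outside $R$. ∎

## 5. Relaxation for Probability Distributions

For a distribution, the natural counterpart of a repair moves probability mass. Given a distribution $P$ and a CI $\sigma$, let $\operatorname{tv}(P,\sigma)$ be the infimum of the total variation distance $d_{\rm TV}(P,P')$ over the distributions $P'$ that satisfy $\sigma$. A CI is *saturated* if it mentions all the variables. Saturated CIs correspond to MVDs, but they do not admit a constant factor.

**Theorem 5.1.** *For infinitely many $n$, there are a set $\Sigma$ of saturated CIs on $n$ binary variables, a saturated CI $\tau$ implied by $\Sigma$, and a distribution $P$ such that*
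$$\operatorname{tv}(P,\tau)\ge\frac1{20}\qquad\text{and}\qquad\sum_{\sigma\in\Sigma}\operatorname{tv}(P,\sigma)=O(n^{-1/6}\log n).$$

*Proof.* Let $w$ be a large integer, and put $k=w^6$, $n=2k$ and $\theta=w^{-3}$. The variables are $A_j,B_j$ for $0\le j<k$. The set $\Sigma$ contains two kinds of statements:

- For each $j$, the CI $\sigma_j$ says that $A_j$ and $B_j$ are independent given all the other variables.
- For each of the $\lceil\log_2k\rceil$ binary digits, one CI says that the pairs $(A_j,B_j)$ whose index has a 0 in that digit are jointly independent of the other pairs.

The digit statements make the $k$ pairs mutually independent. The $\sigma_j$ then make all the variables mutually independent. So $\Sigma$ implies the statement $\tau$ that $(A_j)_j$ is independent of $(B_j)_j$.

*A distribution that satisfies the digit statements.* Under $P_0$ the pairs are independent, and each takes the values $(0,0),(0,1),(1,0),(1,1)$ with probabilities $\frac14,\frac14,\frac{1-\theta}4,\frac{1+\theta}4$. Let $r$ be the number of $j$ with $A_j=1$, and $c$ the number with $A_j=B_j=1$. The probability of a tuple is
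$$4^{-k}(1+\theta)^c(1-\theta)^{r-c}.\tag{8}$$

Let $P_1$ be the product of the marginals of $P_0$ on $(A_j)_j$ and on $(B_j)_j$. By the central limit theorem, the statistic $k^{-1/2}\sum_j(-1)^{A_j+B_j}$ tends to $\mathcal N(1/2,1)$ under $P_0$ and to $\mathcal N(0,1)$ under $P_1$. Comparing the probabilities that it exceeds $1/4$ gives $d_{\rm TV}(P_0,P_1)\ge0.19$ for large $w$.

If $P'$ satisfies $\tau$, then comparing marginals gives $d_{\rm TV}(P',P_1)\le2d_{\rm TV}(P',P_0)$. Hence $\operatorname{tv}(P_0,\tau)\ge0.19/3>0.06$.

*A nearby distribution that satisfies every $\sigma_j$.* For integers $u,v\ge0$, define a *cell* of tuples by the three conditions
$$uw\le r\le(u+1)w-2,\qquad c\ge vw^2,\qquad r-c\ge(u+1)w-(v+1)w^2.\tag{9}$$
They imply $c\le(v+1)w^2-2$. So tuples in different cells differ by at least 2 in $r$ or in $c$.

Fix all the variables except $A_j$ and $B_j$. On the resulting slice of four tuples, $r$ and $c$ vary by at most 1, so the slice meets at most one cell. On the slice:

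- the first condition in (9) depends only on $A_j$;
- the second holds everywhere, nowhere, or only at $(1,1)$;
- the third holds everywhere, nowhere, or only at $(1,0)$.

So a cell meets the slice in a product set. It follows that every distribution that is constant on each cell, and zero outside the cells, satisfies all the $\sigma_j$.

A tuple lies in a cell whenever $r\bmod w\ne w-1$ and $c\bmod w^2\le w^2-w$. Under $P_0$, both $r$ and $c$ are binomial, so they are unimodal, and their point probabilities are $O(w^{-3})$. A residue class modulo $q$ therefore has probability at most $1/q+O(w^{-3})$. Thus the cells carry mass $1-O(1/w)$.

Within a cell, $c$ and $r-c$ vary by $O(w^2)$. So (8) varies by a factor $\exp(O(\theta w^2))=1+O(1/w)$.

Obtain $P$ by averaging $P_0$ over each cell, discarding the mass outside the cells, and normalizing. Then $d_{\rm TV}(P,P_0)=O(1/w)$. The distribution $P$ satisfies every $\sigma_j$, and it is within $O(1/w)$ of satisfying each digit statement. Finally, $\operatorname{tv}(P,\tau)\ge0.06-O(1/w)\ge1/20$ for large $w$. ∎

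## 6. Restricted Repairs and Embedded Antecedents

We return to relations. Two natural variants of Theorem 4.1 fail already with three attributes and two antecedents. In both, the relative errors of the antecedents tend to zero while that of the consequent does not.

The first variant allows only deletions, as the $g_3$ error does.

**Proposition 6.1.** *For the implication (1) and every $q\ge2$, there is a relation with $q^4-q^2$ tuples on which each antecedent can be enforced by at most $q^3$ deletions, while enforcing the consequent by deletions requires at least $\frac34q^4-q^2$ of them.*

*Proof.* Let
$$R=\{(a,b,c)\in[q]\times[q]^2\times[q] : b\ne(a,c)\},$$
and write $b=(b_1,b_2)$. Deleting the tuples with $b_2=c$ leaves $[q]\times\{(b,c):b_2\ne c\}$, which satisfies $\sigma_1$. Deleting those with $b_1=a$ enforces $\sigma_2$ in the same way.

A subrelation that satisfies $\tau$ is the product of a set of $B$-values and a set of $AC$-values. If it is nonempty, these are disjoint subsets of $[q]^2$. So it has at most $q^4/4$ tuples. ∎

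The second variant allows an embedded antecedent.

**Proposition 6.2.** *Over the attributes $A,B,C$, the EMVD $\emptyset\twoheadrightarrow A\mid B$ and the MVD $B\twoheadrightarrow A\mid C$ imply $\emptyset\twoheadrightarrow A\mid BC$. This implication has no $\lambda$-relaxation for repairs, for any $\lambda$.*

*Proof.* Given tuples $(a,b,c)$ and $(a',b',c')$, the EMVD yields a tuple $(a,b',c'')$. The MVD then yields $(a,b',c')$. This proves the implication.

Let $R=\{(i,i,c):i\in\{0,1\},\ c\in[q]\}$. It satisfies the MVD, and two insertions enforce the EMVD. In a relation that satisfies the consequent, all the $A$-values that occur have the same set of $BC$-values. Omitting 0 or 1 costs at least $q$, and keeping both costs at least $2q$. ∎

## 7. Discussion and Future Work

**The Optimal Constant.** The best factor in Corollary 4.2 lies between $7/6$ and 5000. Most of the upper bound comes from the threshold at which Lemma 4.5 starts to apply. Below that threshold, Theorem 4.4 gives the factor 23.

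**Computing the Repair.** Our proof selects a closest box at each step of the induction, so it does not give a polynomial-time algorithm. We do not know whether a repair with the guarantee of Theorem 4.1 can be computed efficiently from $R,R_1,\dots,R_m$ when the antecedents are FDs and MVDs.

**Other Consequents.** Theorem 4.1 treats the consequents with one left-hand side at a time. A general acyclic join dependency involves several left-hand sides. We leave open whether such consequents also relax with an absolute constant.

**Weighted Inequalities.** Give the antecedents nonnegative weights, and suppose that every 2-tuple relation that violates $\tau$ violates antecedents of total weight at least 1. Is $\operatorname{rep}(R,\tau)$ bounded by an absolute constant times the weighted sum of their repair costs? Corollary 4.2 is the case of weights 0 and 1.
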